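# Realizing Every Type of Non-Uniqueness in Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact nonnegative matrix factorization (NMF) need not be unique. Pan and Doshi-Velez sorted non-unique problems into three types and gave an example of each. We ask for which sizes $M\times N$, ranks $r$ and nonnegative ranks $R$ the types occur. Types II and III require $r<R<\min(M,N)$. We prove that once $r\ge C\log^2R$, this condition suffices for all three types, for a fourth type that their list omits, and for uniqueness. In the same range we determine the largest dimension of a Type II solution set. The main ingredient is an $R\times(R+1)$ matrix of rank $O(\log^2R)$ and nonnegative rank $R$ whose NMF is unique.

## 1 Introduction

Nonnegative matrix factorization writes a data matrix $S\in\mathbb R_+^{M\times N}$ as a product $WH$ of nonnegative matrices. The columns of $W$ are read as parts, such as features of images or topics of documents. The columns of $H$ record how much of each part is present in each observation.

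This reading depends on how far the data determine the parts. Most of the theory of uniqueness [7, 9, 11] assumes that the number $R$ of parts equals the rank $r$ of the data. The factorial families of Donoho and Stodden [2] are an exception. Pan and Doshi-Velez [12, Theorem 5] brought both settings into one framework, with three types of non-uniqueness distinguished by the subspaces that competing sets of parts span.

Their theorem does not say for which parameters each type is possible, and their binary factorial families of Type II all have $R<3r/2$. Two questions remain: (1) how many parts data of a given rank and size can support within each type, and (2) how large the set of solutions can then be.

In this paper we show that every type occurs for all $R$ from $r+1$ up to $e^{c\sqrt r}$, as soon as $S$ has more than $R$ rows and more than $R$ columns. The same is true of uniqueness. For Types II and III the size requirement is necessary, and for Type II we attain the largest possible dimension of the solution set. We also extend the description of Type II in [12] from complete factorial samplings to much smaller designs.

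## 2 Background and Earlier Results

Let $S\in\mathbb R_+^{M\times N}$ be nonzero and put $r=\operatorname{rank}S$. Its *nonnegative rank* $R=\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices with sum $S$. A *solution* is a pair $W\in\mathbb R_+^{M\times R}$, $H\in\mathbb R_+^{R\times N}$ with $S=WH$. We identify solutions that differ by scaling and permutation, that is, solutions with the same rank-one terms $W_{\cdot,i}H_{i,\cdot}$. The matrix $S$ is *non-identifiable* if it has more than one solution. The dimension of the solution set is that of the semialgebraic set of solutions in which each column of $W$ sums to $1$.

A solution is *simplicial* if $\operatorname{rank}W=R$, so that the columns of $W$ generate a simplicial cone. We write $\operatorname{col}W$ for the column space, $\mathbf 1$ for an all-ones column, and $|X|$ for the sum of the entries of a nonnegative matrix or vector. Inequalities between matrices are entrywise, and logarithms are natural.

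The matrix $W$ is *separable* if, after scaling its columns, some $R$ of its rows form the identity matrix. Suppose that $R=PA$ and that the rows of $H$ are grouped into $P$ parts with $A$ articulations each. Then $H$ is a *complete factorial sampling* if every choice of one articulation per part is the support of a column. The two results closest to ours are the following. Neither is used in our proofs.

**Theorem 1** ([2], with the hypothesis $A\ge3$ supplied in [12]). *If $W$ is separable and $H$ is a complete factorial sampling with $A\geq 3$, then the factorization $WH$ is unique in $\operatorname{col}W$.*

**Theorem 2** (Kwan, Sauermann and Zhao [10]). *There are nonnegative $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$.*

Theorem 1 describes solutions when the gap between the two ranks is small. Theorem 2 gives a large gap but does not describe the solutions. Neighborly polytopes give simplicial solutions with $R$ of order $r^2$ [4]. Shitov [14] showed that solution sets can be arbitrarily complicated, without prescribing the rank or the type. The recent uniqueness criterion of Wang and Yuan [15] reduces, for matrices, to separability of both $W$ and $H^T$, which forces $r=R$.

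## 3 Realizing the Types of Non-identifiability

The types of [12] are meant to be mutually exclusive, and we state their geometric definitions accordingly.

**Definition 1.** A non-identifiable matrix is of

- **Type I** if all its solutions are simplicial and have the same $\operatorname{col}W$;
- **Type II** if all its solutions are simplicial and no two have the same $\operatorname{col}W$;
- **Type III** if all its solutions are simplicial and it is of neither type above;
- **Type IV** if some solution is not simplicial.

Type IV is absent from [12, Theorem 5], although rank-deficient factors are well known [6, 13].

**Theorem 3.** *There is an absolute constant $C$ for which the following holds.*

*(a) An $M\times N$ matrix of Type II or III satisfies $4\le r<R<\min(M,N)$. For Type II, the solution set has dimension at most $(M-R)(R-r)$.*

*(b) Conversely, let $M,N,r,R$ be positive integers with*
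$$C\log^2R\le r<R<\min(M,N).$$
*Then each of the following occurs for a nonnegative $M\times N$ matrix of rank $r$ and nonnegative rank $R$:*

- *a unique solution, which is simplicial;*
- *Type I, with an $(R-1)$-dimensional cube of solutions;*
- *Type II, with a polytope of solutions of dimension exactly $(M-R)(R-r)$;*
- *Type III;*
- *Type IV, with no simplicial solution at all.*

The last item shows that non-identifiability need not involve any simplicial cone with $R$ generators. The second shows that a common column space does not force $r=R$, an equality that [12] attaches to Type I.

*Proof of (a).* In Types II and III there are simplicial solutions with different column spaces. If $r=R$, every column space is $\operatorname{col}S$, and if $M=R$, every column space is $\mathbb R^M$. Hence $r<R<M$. If $N=R$, then $(S,I)$ is a non-simplicial solution, so $R<N$. Matrices of rank at most two have $r=R$ [1], so $r\ge3$.

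Suppose that $r=3$, and take a simplicial solution $(W,H)$. Then $\operatorname{rank}H=3$. The three-dimensional pointed cone $\operatorname{col}H\cap\mathbb R_+^R$ has at most $R$ facets, and hence at most $R$ extreme rays. So $H=VH'$ with $V\in\mathbb R_+^{R\times R}$ of rank three and $H'\ge0$. The solution $(WV,H')$ is not simplicial, a contradiction.

In Type II, a solution is determined by $\operatorname{col}W$, which depends semialgebraically on it. The $R$-dimensional subspaces of $\mathbb R^M$ containing $\operatorname{col}S$ form a Grassmannian of dimension $(M-R)(R-r)$. This gives the dimension bound. ∎

Part (b) rests on one building block.

**Definition 2.** A nonnegative matrix with $R$ rows, none of them zero, is *identifying* if its only decomposition into at most $R$ nonnegative rank-one terms is the decomposition into its rows.

**Theorem 4.** *There is an absolute constant $C_1$ such that, whenever $R\geq2$ and $C_1\log^2R\le r\le R$, there is an identifying $R\times(R+1)$ matrix of rank $r$.*

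We prove Theorem 4 in Section 4. The following examples deduce Theorem 3(b) from it. Choose $C$ so large that Theorem 4 applies to both $(R,r)$ and $(R-1,r-1)$. Adding zero rows or columns changes neither the ranks, nor the solution set, nor the type. It therefore suffices to give examples of size at most $M\times N$.

**Example 1.** *Uniqueness and Type II.* Let $H$ be an identifying $R\times(R+1)$ matrix of rank $r$. Its only solution is $(I,H)$, which gives the first item.

Now append $M-R$ copies of the row $\mathbf 1^TH$ to obtain a matrix $S$ of rank $r$. A decomposition of $S$ with at most $R$ terms restricts to the decomposition of $H$ into rows. So $\operatorname{rank}_+S=R$, and the solutions are exactly
$$S=\begin{pmatrix}I\\ V\end{pmatrix}H,\qquad\text{each row of }V\text{ in }\ \Pi(H)=\{w^T\ge0:w^TH=\mathbf 1^TH\}.$$
The set $\Pi(H)$ is bounded because $H$ has no zero row. It contains the positive vector $\mathbf 1^T$, so it is a polytope of dimension $R-r$. All these solutions are simplicial, and different $V$ give different column spaces. □

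**Example 2.** *Type I.* Let $H$ be an identifying $(R-1)\times R$ matrix of rank $r-1$, and put
$$S=\begin{pmatrix}H&\mathbf 1\\0&1\end{pmatrix}.$$
This matrix has rank $r$. In a decomposition with at most $R$ terms, a term that is positive at the bottom right corner is supported in the last column. The other terms must restrict to the $R-1$ rows of $H$, and so they vanish on the last row. Thus $\operatorname{rank}_+S=R$, and the solutions are exactly
$$S=\begin{pmatrix}I&\mathbf 1-t\\0&1\end{pmatrix}\begin{pmatrix}H&t\\0&1\end{pmatrix},\qquad t\in[0,1]^{R-1}.$$
Every left factor has column space $\mathbb R^R$. □

**Example 3.** *Type III.* Append the row $(\mathbf 1^TH,\,0)$ to the matrix of Example 2. The rank remains $r$. By the same argument, the nonnegative rank is $R$ and the solutions are exactly
$$\begin{pmatrix}I&\mathbf 1-t\\0&1\\w^T&0\end{pmatrix}\begin{pmatrix}H&t\\0&1\end{pmatrix},\qquad t\in[0,1]^{R-1},\quad w^T\in\Pi(H),\quad w^Tt=0.$$
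The left factor has rank $R$. Its column space is the hyperplane $y_{R+1}=\sum_{i<R}w_i(y_i-y_R)$, which determines $w$ and does not depend on $t$. Since $\Pi(H)$ has positive dimension, several column spaces occur. Since it is also bounded, it has a point with some $w_i=0$. There $t_i$ is free, so several solutions share a column space. □

**Example 4.** *Type IV.* Transpose the Type II matrix of Example 1 with one appended row. The result has infinitely many solutions. All of them have the left factor $H^T$, of rank $r<R$. □

## 4 Constructing Identifying Matrices of Low Rank

In this section we prove Theorem 4. We build a square matrix $T$ such that the rank-one matrices below $T$ with the largest sum are exactly its rows and columns. Bounding nonnegative rank through the rank-one matrices below $T$ is the self-scaled method of Fawzi and Parrilo [3]. Entrywise squares of low-rank matrices are a standard source of large nonnegative rank [5, 10]. For uniqueness we need a bound with no loss, together with its equality cases.

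Fix $\eta\in(0,1/16]$, to be chosen later. Let $n$ be large, and let $d$ be a divisor of $n$ with
$$6\eta^{-2}\log n\le d\le12\eta^{-2}\log n.$$
Take $n/d$ independent, uniformly random orthonormal bases of $\mathbb R^d$. List their vectors as $a_1,\dots,a_n$, and set
$$T_{ij}=d\,\langle a_i,a_j\rangle^2 .$$
The matrix $T$ is symmetric, has entries in $[0,d]$, and has rank at most $d(d+1)/2$. Each row sums to $d$ over the columns of any one basis, and hence to $n$ in total.

Throughout this section, $\xi$ is uniform on the sphere of radius $\sqrt d$ and $z$ is a standard Gaussian vector in $\mathbb R^d$. We may write $z=\rho\xi$, where $\rho\geq0$ is independent of $\xi$ and $\mathbb E\rho^2=1$. The letters $c,K$ denote positive absolute constants that may change between occurrences. They do not depend on $\eta$, although the meaning of "large $n$" may. Put $L=\log^4n$.

### 4.1 Two Probabilistic Estimates

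The first estimate says that a random point is close to one of many nearly orthogonal hyperplanes. Its proof is a semigroup calculation of the kind used for hypercontractivity. A related sampling theorem for equators appears in [8].

**Lemma 1.** *Let $u_1,\dots,u_k\in\mathbb R^d$ be unit vectors with $|\langle u_i,u_j\rangle|\le1/16$ for $i\ne j$. For large $d$ and all $t>0$,*
$$\mathbb P\big(\min_i\langle u_i,\xi\rangle^2\ge t\big)\le Kk^{-5/2}t^{-2}.$$

*Proof.* Since $\mathbb P(\rho^2\ge1/2)\ge1/2$ for large $d$, it suffices to prove the bound for $z$. For $x\in\mathbb R^d$, put $y_i=\langle u_i,x\rangle$, $\psi_i=e^{-y_i^2/2}$, and
$$Y=\sum_i\psi_i,\qquad Q=\sum_i\psi_iy_i^2,\qquad G=(16+Y)^{-3}.$$
Then $\Delta Y=Q-Y$ and $x\cdot\nabla Y=-Q$. By Cauchy–Schwarz,
$$\|\nabla Y\|^2\le\sum_i\psi_i^2y_i^2+\frac1{16}\Big(\sum_i\psi_i|y_i|\Big)^2\le\frac{(16+Y)Q}{16}.$$
Therefore
$$\Delta G+\tfrac34\,x\cdot\nabla G=\frac{3}{(16+Y)^{4}}\Big(Y-\frac Q4+\frac{4\|\nabla Y\|^2}{16+Y}\Big)\le3G.$$

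Let $F(\tau)=\mathbb E\,G(\sqrt\tau z)$. The function $G$ is smooth with bounded derivatives. The heat equation gives $F'=\frac12\mathbb E\,\Delta G$, and the chain rule gives $\tau F'=\frac12\mathbb E[x\cdot\nabla G]$, both evaluated at $x=\sqrt\tau z$. Hence $(1+\frac34\tau)F'\le\frac32F$. Since $F(0)\le k^{-3}$, integration yields
$$F(\tau)\le k^{-3}(1+\tau)^2.$$

Take $\tau=2\log(2k)/t$. On the event $\min_i\langle u_i,z\rangle^2\ge t$ we have $Y(\sqrt\tau z)\le1$. So the event has probability at most $17^3k^{-3}(1+\tau)^2$. For $t\le12\log(2k)$, this is at most $Kk^{-3}\log^2(2k)\,t^{-2}$, which suffices. For larger $t$, use
$$\mathbb P(\langle u_1,z\rangle^2\ge t)\le2e^{-t/2}\le2(2k)^{-3}e^{-t/4}\le Kk^{-3}t^{-2}.\qquad∎$$

The second estimate transfers probabilities to the columns of $T$. For a nonempty set $I$ of rows, a *box* is a product of intervals in $\mathbb R^I$. A *test on $I$* is a set $E=B\setminus B'$, where $B$ and $B'$ are boxes, possibly empty. Put
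$$\nu(E)=\#\{j:(T_{ij})_{i\in I}\in E\},\qquad \pi(E)=\mathbb P_\xi\big((\langle a_i,\xi\rangle^2)_{i\in I}\in E\big).$$

**Lemma 2.** *With probability $1-o(1)$:*

1. *$|\langle a_i,a_j\rangle|\le\eta$ for all $i\ne j$, and each row of $T$ has exactly $d-1$ zeros;*
2. *for every $k$, every test $E$ on any $k$ rows satisfies*
$$|\nu(E)-n\pi(E)|\le \frac{n\pi(E)}{\log n}+kL.\tag{1}$$

*Proof.* Vectors in the same basis are orthogonal. Vectors in different bases are almost surely not orthogonal, and the spherical cap bound gives $\mathbb P(|\langle a_i,a_j\rangle|>\eta)\le2e^{-d\eta^2/2}\le2n^{-3}$. This proves the first claim.

The variable $\langle a,\xi\rangle^2$ has the same continuous law for every unit vector $a$. Cut $\mathbb R$ into $n$ intervals of probability $1/n$ under this law. Call a test a *grid test* if all its intervals are unions of these pieces. There are at most $n^{5k}$ grid tests on $k$ rows, counting the choice of rows.

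Fix one, and condition on the bases that meet its rows. These account for at most $kd$ columns. The other bases contribute independent counts in $[0,d]$, each with mean $d\pi(E)$. For a sum $Z$ of independent $[0,1]$-valued variables, Bernstein's inequality gives
$$\mathbb P\big(|Z-\mathbb EZ|>\epsilon\,\mathbb EZ+\lambda\big)\le2e^{-\epsilon\lambda/3}\qquad(0<\epsilon\le1,\ \lambda>0).$$
Take $\epsilon=1/\log n$ and $\lambda=18k\log^2n$. Except with probability $2n^{-6k}$,
$$|\nu(E)-n\pi(E)|\le n\pi(E)/\log n+18kd\log^2n+kd.$$
By a union bound, this holds for all grid tests with probability $1-o(1)$.

Every test on $k$ rows lies between two grid tests whose values of $\pi$ differ by at most $4k/n$. This adds at most $8k$ to the error, and (1) follows for large $n$. ∎

From now on we fix bases for which both conclusions hold.

### 4.2 Rank-One Matrices Below $T$

In the next three lemmas, $g,h\in\mathbb R_+^n$ are nonzero and $X=gh^T\le T$. The first shows that little of $X$ lies outside a bounded number of rows and columns.

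**Lemma 3.** *Fix $k_0\geq1$, and let $I$ and $J$ index the $k_0$ largest entries of $g$ and of $h$. Then*
$$\sum_{i\notin I,\,j\notin J}X_{ij}\le Kk_0^{-1/4}n+o(n),$$
*uniformly in $X$.*

*Proof.* Let $\mu(k,l)$ be the largest value of the minimum entry of a $k\times l$ submatrix of $T$. This function is symmetric and nonincreasing in each argument. The $k$-th largest entry of $g$ times the $l$-th largest entry of $h$ is at most $\mu(k,l)$. So it suffices to bound the sum of $\mu(k,l)$ over $k_0<k\le l\le n$.

Suppose that $l\ge2kL$ and $t=\mu(k,l)>0$. Apply (1) and Lemma 1 to the box $[t,\infty)^k$ on the rows of an optimal submatrix. This gives $l\le Knk^{-5/2}t^{-2}+l/2$, so
$$\mu(k,l)\le Kk^{-5/4}(n/l)^{1/2}.\tag{2}$$
These pairs contribute at most $Kk_0^{-1/4}n$.

If $2L\le l<2kL$, apply (2) with $\lfloor l/(2L)\rfloor$ in place of $k$ to get $\mu(k,l)\le KL^{5/4}n^{1/2}l^{-7/4}$. There are at most $l$ values of $k$ for each $l$, so these pairs contribute $O(L^{5/4}n^{3/4})=o(n)$. The pairs with $l<2L$ contribute at most $4L^2d=o(n)$. ∎

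Next, spreading $X$ over a bounded number of rows loses a fixed fraction of a row sum.

**Lemma 4.** *For every $\theta\in(0,1/4]$ there is $\delta>0$ with the following property. Fix any $k_0$, let $\eta$ be small enough in terms of $\theta$ and $k_0$, and let $n$ be large. If $g$ has at most $k_0$ nonzero entries and $\max_ig_i\le(1-\theta)|g|$, then $|X|\le(1-\delta)n$.*

*Proof.* Normalize $|g|=1$, and let $i$ range over the support of $g$.

We first treat independent standard normal variables $Z_i$. Let $f$ be the density of $Z_i^2$ and put $\Phi(x)=\mathbb P(Z_i^2>x)$. The ratio
$$\frac{\Phi(x)}{f(x)}=\int_0^\infty(1+u/x)^{-1/2}e^{-u/2}\,du$$
is strictly increasing in $x$. So $-\log\Phi$ is strictly concave and vanishes at $0$. It follows that $\Phi(x)\Phi(y)<\Phi(x+y)$ for $x,y>0$.

Some set of entries of $g$ has sum $s\in[\theta,1-\theta]$. Indeed, take a single entry of size at least $\theta$ if there is one, and otherwise add entries until the sum reaches $\theta$. Hence
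$$\mathbb E\min_i\frac{Z_i^2}{g_i}=\int_0^\infty\prod_i\Phi(g_it)\,dt\le\int_0^\infty\Phi(st)\,\Phi((1-s)t)\,dt.$$
The last integral is continuous in $s$ and is smaller than $\int_0^\infty\Phi=1$. By compactness it is at most $1-2\delta$, where $\delta>0$ depends only on $\theta$.

The covariance matrix of $(\langle a_i,z\rangle)_i$ has its eigenvalues in $[1-k_0\eta,1+k_0\eta]$. Compare its Gaussian density with that of $\sqrt{1+k_0\eta}\,(Z_i)_i$, and use $\mathbb E\rho^2=1$. For small $\eta$ this gives
$$\mathbb E\min_i\frac{\langle a_i,\xi\rangle^2}{g_i}=\mathbb E\min_i\frac{\langle a_i,z\rangle^2}{g_i}\le(1+k_0\eta)\Big(\frac{1+k_0\eta}{1-k_0\eta}\Big)^{k_0/2}(1-2\delta)\le1-\tfrac32\delta .$$

Finally, $h_j\le\min_iT_{ij}/g_i\le k_0d$. Applying (1) to the boxes $B_t=\prod_i(g_it,\infty)$, we obtain
$$|X|=|h|\le\int_0^{k_0d}\nu(B_t)\,dt\le(1+o(1))(1-\tfrac32\delta)n+k_0^2dL\le(1-\delta)n.\qquad∎$$

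The third lemma treats matrices close to a single row. It has no error term, and this is where the zeros within each basis are needed.

**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$ such that the following holds for large $n$. If $g_v=1$ and $\Lambda=\sum_{w\ne v}g_w$ satisfies $0<\Lambda\le c_0$, then $|X|<n$.*

*Proof.* We have $h_j\le T_{vj}$ for all $j$. It suffices to show that the deficit $D=\sum_j(T_{vj}-h_j)$ is at least $\Lambda n$, because then
$$|X|=(1+\Lambda)(n-D)\le(1-\Lambda^2)n.$$
Call an entry $g_w$ with $w\ne v$ *small* if $g_w\le1/(4n)$, and *large* otherwise.

*Case 1: the small entries sum to at least $\Lambda/2$.* Then at least $2\Lambda n$ of them are positive, and their indices meet at least $2\Lambda n/d$ bases. In each such basis pick one of these indices $w$. For every other index $j$ of that basis, $T_{wj}=0$ forces $h_j=0$. So the basis contributes at least $d-T_{vw}\ge d/2$ to $D$. Hence $D\ge\Lambda n$.

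*Case 2: the large entries sum to at least $\Lambda/2$.* List them as $\lambda_1\ge\lambda_2\ge\cdots$. Since $\sum_m1/(4m^2)<1/2$, some $m$ satisfies $\lambda_m\ge\Lambda/(4m^2)$. Large entries exceed $1/(4n)$, so this inequality persists when $m$ is replaced by $\min(m,\lceil\sqrt{\Lambda n}\rceil)$. As $\Lambda n>1/4$, we may therefore assume that $m\le2\sqrt{\Lambda n}$.

Put $t=\Lambda/(4m^2)$, and let $I$ index $\lambda_1,\dots,\lambda_m$. Consider the following test on $I\cup\{v\}$:
$$E=\{y:\ y_v\ge2,\ \text{and }y_w\le t\text{ for some }w\in I\}.$$
A column $j$ counted by $\nu(E)$ has $T_{vj}\ge2$ and $h_j\le t/\lambda_m\le1$. Thus $D\ge\nu(E)$.

The projection of $\xi$ to a plane has density $\frac{d-2}{2\pi d}(1-\|x\|^2/d)_+^{(d-4)/2}$. Since $\eta\le1/16$, each pair $(\langle a_i,\xi\rangle,\langle a_j,\xi\rangle)$ with $i\ne j$ therefore has density at most $K$ everywhere and at least $c$ on $[-2,2]^2$. So each of the $m$ events
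$$\{\langle a_v,\xi\rangle^2\ge2,\ \langle a_w,\xi\rangle^2\le t\},\qquad w\in I,$$
has probability at least $c\sqrt t$, and any two intersect with probability at most $Kt$. For small enough $c_0$, Bonferroni's inequality gives
$$\pi(E)\ge cm\sqrt t-Km^2t\ge c_1\sqrt\Lambda$$
with an absolute constant $c_1>0$. By (1), for large $n$,
$$D\ge\tfrac12c_1n\sqrt\Lambda-4L\sqrt{\Lambda n}\ge\tfrac14c_1n\sqrt\Lambda .$$
This is at least $\Lambda n$ once $c_0\le c_1^2/16$. ∎

**Proposition 1.** *There is an absolute choice of $\eta$ such that, for large $n$, the matrix $T$ has exactly two decompositions into at most $n$ nonnegative rank-one terms: into its rows and into its columns.*

*Proof.* Put $\theta=c_0/4$, take $\delta$ from Lemma 4, and put $\sigma=\min(\delta/2,\theta)$. Choose $k_0$ so that the constant $Kk_0^{-1/4}$ of Lemma 3 is at most $\sigma/4$. Then choose $\eta$ as Lemma 4 requires.

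Let $X=gh^T\le T$ with $|X|\ge n$. We claim that $X$ is a row or a column of $T$, extended by zeros. With $I,J$ as in Lemma 3, let $\alpha$ be the fraction of $|g|$ on $I$, and let $\beta$ be the fraction of $|h|$ on $J$. Then $\alpha\beta|X|\le k_0^2d$, so $\min(\alpha,\beta)\le1/2$ for large $n$. Since $T$ is symmetric, we may assume that $\beta\le1/2$.

Lemma 3 gives $(1-\alpha)(1-\beta)|X|\le\sigma n/2$, so $\alpha\ge1-\sigma$. The rows of $X$ indexed by $I$ thus sum to at least $(1-\sigma)n>(1-\delta)n$. By Lemma 4 applied to these rows, some $v$ has
$$g_v>(1-\theta)\alpha|g|\ge(1-2\theta)|g|.$$
After scaling so that $g_v=1$, we get $\Lambda\le2\theta/(1-2\theta)\le c_0$. Lemma 5 forces $\Lambda=0$. So $X$ is supported on row $v$, and $|X|\ge n$ makes it the whole row. This proves the claim.

Since $|T|=n^2$, a decomposition with at most $n$ terms consists of exactly $n$ distinct rows and columns. If it uses row $i$ and column $j$, then $T_{ij}=0$. A decomposition using both kinds would therefore have at most $2(d-1)<n$ terms, which is impossible. ∎

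### 4.3 Adjusting the Size and the Rank

**Lemma 6.** *If $H$ is identifying and has $R$ rows, then identifying matrices of the same size exist with every rank from $\operatorname{rank}H$ to $R$.*

*Proof.* We first recall an observation from [7, 11]: the support of a row $w$ of $H$ is never contained in that of another row $v$. Otherwise, for small $\epsilon>0$, replacing these two rows by the terms $(e_w+\epsilon e_v)H_{w,\cdot}$ and $e_v(H_{v,\cdot}-\epsilon H_{w,\cdot})$ would give a second decomposition.

Next, every matrix close enough to $H$ and with the same support is identifying. If not, take such matrices $H_s\to H$ with factorizations $H_s=W_sV_s$ of inner dimension $R$ other than the decomposition into rows. We allow zero rows in $V_s$, and we scale every column of $W_s$ to sum to $1$. Both factors are then bounded. Since $H$ is identifying, we may pass to a subsequence and reorder the terms so that $(W_s,V_s)\to(I,H)$. For large $s$, the support of $V_s$ contains that of $H$. A positive entry $(W_s)_{vw}$ with $v\ne w$ would then place the support of row $w$ of $H$ inside that of row $v$. Hence $W_s=I$, a contradiction.

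Because $\operatorname{rank}_+H=R$, the support of $H$ cannot be covered by fewer than $R$ rows and columns. By König's theorem, it contains $R$ entries in distinct rows and columns. Adding $\epsilon$ to all of them turns one $R\times R$ minor into a polynomial in $\epsilon$ with leading coefficient $\pm1$. For small $\epsilon>0$ the rank becomes $R$. Make these additions one at a time. Each intermediate matrix is identifying, and each step changes the rank by at most one. ∎

*Proof of Theorem 4.* By enlarging $C_1$, we may assume that $R$ is large. Let $d=\lceil6\eta^{-2}\log(R+1)\rceil$, and let $n$ be the largest multiple of $d$ not exceeding $R+1$. Delete one row from the matrix $T$ of Proposition 1 to obtain $H_0$.

A decomposition of $H_0$ with at most $n-1$ terms, together with the deleted row, decomposes $T$. The deleted row has more than one positive entry, so this is the decomposition into rows. Hence $H_0$ is identifying.

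Let $H$ be block diagonal with blocks $H_0$ and $I_{R+1-n}$. Every nonnegative rank-one matrix below $H$ lies in a single block, so $H$ is identifying too. It has size $R\times(R+1)$ and rank at most $d(d+1)/2+d=O(\log^2R)$. Lemma 6 supplies all larger ranks. ∎

This completes the proof of Theorem 3. Deleting a row was needed only for uniqueness. Padding $T$ itself with an identity block strengthens Theorem 2.

**Corollary 1.** *For every large $n$ there is a nonnegative $n\times n$ matrix of rank $O(\log^2n)$ and nonnegative rank $n$ that has exactly two solutions.*

## 5 Describing Type II Solution Sets

Pan and Doshi-Velez characterize Type II when $W$ is separable and $H$ is a binary complete factorial sampling [12, Theorem 8]. In this section we describe all solutions for an arbitrary identifying $H$, and we show that completeness of the sampling is not needed.

**Theorem 5.** *Let $H$ be identifying with $R$ rows, let $W=\binom{I}{V}\geq0$ with $I$ of size $R$, and put $S=WH$. Then $\operatorname{rank}_+S=R$. The solutions are exactly the pairs $\big(\binom{I}{V'},H\big)$ in which row $m$ of $V'$ lies in the polytope*
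$$\Pi_m=\{w^T\ge0:w^TH=V_{m,\cdot}H\}.$$
*The solution is unique if every $\Pi_m$ is a point, and otherwise $S$ is of Type II.*

*Proof.* The first $R$ rows of $S$ form $H$. A decomposition with at most $R$ terms restricts there to the decomposition into rows. This fixes the right factor and the top block of the left factor. The remaining conditions are those defining the $\Pi_m$. Different $V'$ give different $R$-dimensional column spaces. ∎

Let the $R=PA$ rows of $H$ be grouped into parts and articulations. Call $H$ *balanced* if each column is positive on exactly one articulation of each part and, for any set of at most three parts, all combinations of their articulations occur equally often. For $P\ge3$, this says that the support of $H$ encodes an orthogonal array of strength three.

**Proposition 2.** *If $A\ge3$, every balanced matrix is identifying.*

*Proof.* Each row has $N/A$ positive entries. Consider a positive submatrix with $k\ge2$ rows, which necessarily belong to distinct parts. Choose a column of $H$ uniformly from the support of the first of these rows. Let $Z$ count the other $k-1$ rows that vanish there. This is a sum of pairwise independent indicators of mean $1-1/A$. By Cauchy–Schwarz,
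$$\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{\mathbb EZ^2}=\frac1{1+(k-1)(A-1)}<\frac1k .$$
So the submatrix has fewer than $N/A$ entries. At most $R$ rank-one terms can therefore cover all $RN/A$ positive entries only if their supports are the supports of the $R$ rows. ∎

**Corollary 2.** *Let $W$ be separable, and let $H$ be binary and balanced with $A\ge3$ and $P\geq 2$. The solution set of $WH$ is a product of $(P-1)$-dimensional simplices, one for each row of $W$ that is strictly positive on all articulations of some part. In particular, $WH$ is of Type II if such a row exists, and has a unique solution otherwise.*

*Proof.* After scaling and reordering the rows of $W$, Theorem 5 applies. Suppose that $y^TH=0$. For a uniformly random column, the articulations $a_p$ are uniform and pairwise independent, and $\sum_py_{p,a_p}=0$. Taking variances shows that $y$ has a constant value $c_p$ on each part, with $\sum_pc_p=0$. Conversely, every such $y$ satisfies $y^TH=0$. So the polytope of a row $w$ is parametrized by
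$$\sum_pc_p=0,\qquad c_p\ge-\min_aw_{p,a}.$$
This is a $(P-1)$-simplex if one of the minima is positive, and a point otherwise. ∎

**Example 5.** Let $P\ge3$ and $q=\lceil\log_2P\rceil$, and label the parts by distinct vectors $x_p\in\{0,1\}^q$. For each $(b_0,b)\in(\mathbb Z/A\mathbb Z)^{q+1}$, form a column in which part $p$ has articulation $b_0+b\cdot x_p$.

Given three labels, choose a coordinate in which one differs from the other two, and a coordinate in which those two differ. Together with a constant coordinate $1$, these give a $3\times3$ minor equal to $\pm1$. The three articulations are therefore jointly uniform, and the design is balanced. It has $A^{1+\lceil\log_2P\rceil}$ columns in place of $A^P$. For the Swimmer data discussed in [2, 12], where $P=A=4$, these $64$ images admit the same sets of parts as all $256$. □

## 6 Discussion

For $r\ge C\log^2R$, Theorem 3 determines exactly when Types II and III occur, and how large a Type II solution set can be. It also shows that in this range, when $r<R<\min(M,N)$, the size and the two ranks of a matrix exclude none of the five behaviors. Two matters are left open here.

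### 6.1 Data of Very Small Rank

Our results do not cover $4\le r<C\log^2R$. By Theorem 3(a), some lower bound on $r$ is needed for Types II and III. We have not shown that the order $\log^2R$ is the right one.

### 6.2 Explicit Matrices and Noise

The matrix $T$ is random, and we have made no attempt to reduce the constant $C$. Any union of orthonormal bases satisfying the conclusions of Lemma 2 would serve, so an explicit such family would make the construction explicit. The proof of Lemma 6 shows that uniqueness survives small changes to the positive entries. It gives no quantitative tolerance, and it does not treat noise on the zero entries.
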